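# Adaptive Linear Regression with Many Covariates and Light-Tailed Errors: A Necessary and Sufficient Condition on the Design

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine when the mean vector of a linear model can be estimated as well without knowledge of the error density as with it, if the ratio of the rank $p$ of the design to the sample size $n$ stays away from 0 and 1. The errors are i.i.d. with mean zero, an exponential moment and finite Fisher information, and the set where their density is positive is an interval. Neither symmetry nor log-concavity is assumed. Let $M$ be the residual projection matrix. We prove that one estimator can attain the known-density minimax risk under squared error, asymptotically with constant one and for every such density, if and only if $\sum_{i,j}M_{ij}^k\to\infty$ for every odd $k\ge3$. The condition holds almost surely for i.i.d. covariate vectors of any distribution and of dimension at most $\gamma n$, $\gamma<1$. It holds for all designs of rank $p$ if and only if $n-2p\to\infty$. The estimator is built from an integrated kernel likelihood, and is not claimed to be computationally efficient.

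*Key words:* adaptive estimation, cumulants, kernel likelihood, many covariates, Pitman estimator, residuals.

*Running Heading:* Adaptive regression with many covariates

## 1 Introduction

Suppose that we observe

$$Y=X\theta+\epsilon, \tag{1}$$

where $X=X_n$ is a known matrix with $n$ rows and rank $p=p_n<n$. The errors $\epsilon_1,\dots,\epsilon_n$ are i.i.d. with a fixed density $f$ of mean zero, variance $\sigma^2$ and Fisher information $I(f)$. We estimate $\mu=X\theta$ under the loss $\|\hat\mu-\mu\|^2$. Let $H$ be the orthogonal projection onto the column space of $X$, let $M=\mathrm{Id}-H$, and let $e=MY=M\epsilon$ be the vector of least squares residuals.

If $f$ is known, the estimator of Pitman (1939),

$$\hat\mu_f=Y-v,\qquad v=E_f(\epsilon\mid e), \tag{2}$$

has constant risk $R_n(f)=E\|\epsilon-v\|^2$ and is minimax. This remains true for any error density on $\mathbb R^n$ with finite second moments (Kiefer, 1957). The Cramér–Rao inequality and comparison with least squares give $p/I(f)\le R_n(f)\le p\sigma^2$.

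For unknown $f$, Yuan & De Gooijer (2006) proposed to maximize a likelihood in which $f$ is replaced by a kernel estimate computed from the residuals. Their aim was efficiency without a model for the errors, a problem that goes back to Stein (1956). For a fixed number of slope parameters it is well understood (Bickel, 1982).

When $p$ is proportional to $n$, both ingredients of the classical theory fail. Residuals no longer approximate errors. The usual quadratic expansion of the likelihood is also invalid, and maximum likelihood can be inefficient even for known $f$ (Bean *et al.*, 2013). Stein's question still makes sense, with (2) as the benchmark.

Let $\mathcal F$ be the class of mean-zero densities that have an exponential moment and finite Fisher information, and for which $\{f>0\}$ is an interval. Call an estimator $\hat\mu$ *adaptive* if

$$\sup_\theta E_{\theta,f}\|\hat\mu-\mu\|^2\le R_n(f)+o(n)\quad\text{for every } f\in\mathcal F. \tag{3}$$

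If $\liminf p/n>0$, this says that its maximum risk divided by $R_n(f)$ tends to one. Our main result is that, when $\limsup p/n<1$, an adaptive estimator exists if and only if

$$A_k:=\sum_{i,j=1}^n (M_{ij})^k\longrightarrow\infty\qquad\text{for every odd } k\ge3. \tag{4}$$

We also show that (4) always holds for i.i.d. covariate vectors of dimension at most $\gamma n$, $\gamma<1$, whatever their distribution.

The divergence in (4) may be arbitrarily slow, and then the data reveal $f$ arbitrarily slowly. Inserting so rough an estimate into a product of $n$ densities cannot be justified by a likelihood approximation. We show instead that a kernel likelihood recovers the score of the joint density of the residuals, for every design. This reduces (2) to $n$ one-dimensional problems, for which mere consistency in estimating $f$ suffices.

Section 2 defines the estimator and discusses earlier work. Section 3 treats the estimation of the score and of the error cumulants. The equivalence of (3) and (4) is proved in Section 4 and applied to random and fixed designs in Section 5. Section 6 discusses the scope of the results. Four lemmas are stated and proved in the Appendix.

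## 2 Regression with an integrated kernel likelihood

### 2.1 The method

Write $m_i$ for the $i$th column of $M$, so that $m_i'm_j=M_{ij}$, and $\mathcal R$ for the range of $M$. Put

$$b_{ik}=\sum_jM_{ij}^k,\qquad T_k=\sum_i m_i^{\otimes k}.$$

Then $b_{ik}=\langle T_k,m_i^{\otimes k}\rangle$ and $A_k=\sum_ib_{ik}=\|T_k\|^2\ge0$. Let $\phi_s$ be the $N(0,s)$ density, and set $h=n^{-1/3}$ and $\tau=n^{-3/5}$.

*Step 1: the kernel likelihood.* Define

$$\ell(z)=\prod_{i=1}^n\frac1i\Big\{\phi_1(z_i)+\sum_{j<i}\phi_{h^2}(z_i-z_j)\Big\},\qquad z\in\mathbb R^n. \tag{5}$$

Each factor uses only the earlier coordinates. Hence $\ell$, unlike the delete-one likelihood of Yuan & De Gooijer, is a probability density. We smooth it and integrate out the mean:

$$\hat q_s(y)=\int_{\mathrm{col}(X)}(\ell*\phi_s^{\otimes n})(y-\mu)\,d\mu,\qquad y\in\mathcal R .$$

Draw $t$ uniformly from $(0,\tau)$ and $\xi\sim N(0,\mathrm{Id})$, independently of each other and of the data, and put $\tilde e=e+\sqrt t\,M\xi$. For $M_{ii}>0$ use the orthogonal decomposition

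$$\tilde e=R_i+Z_im_i,\qquad Z_i=\tilde e_i/M_{ii}, \tag{6}$$

and set $\hat\psi_i(z)=\frac{d}{dz}\log\hat q_t(R_i+zm_i)$. Here $Z_i$ is the $i$th deleted residual, and $\hat\psi_i$ estimates the score of its conditional density given $R_i$.

*Step 2: cumulants.* Let $[u^k]$ denote the coefficient of $u^k$ in a power series. Define $\hat\kappa_2,\hat\kappa_3,\dots$ successively by

$$\sum_{i=1}^n[u^k]\exp\Big(ue_i-\sum_{l=2}^k\hat\kappa_l\,b_{il}\frac{u^l}{l!}\Big)=0. \tag{7}$$

This equation is linear in $\hat\kappa_k$, with coefficient $-A_k/k!$. If $A_k=0$, put $\hat\kappa_k=0$ instead. Let $\mathcal G$ be the set of mean-zero densities with finite Fisher information and all moments finite. For $g\in\mathcal G$ with cumulants $\kappa_k(g)$, put

$$\Delta(g)=\sup_{k\ge2}\Big\{\sqrt{A_k}\,|\kappa_k(g)-\hat\kappa_k|/k!\Big\}^{1/k^2}.$$

*Step 3: one-dimensional deconvolutions.* For $g\in\mathcal G$ and a probability measure $\nu$ on $\mathbb R$, write $r=\nu*g$ and

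$$\rho(g,\nu,z)=\frac1{r(z)}\int(z-u)g(z-u)\,\nu(du),\qquad D_i(g,\nu)=\int_{r>0}\Big(\frac{r'}r-\hat\psi_i\Big)^2r .$$

Thus $\rho$ is the conditional mean of a variable with density $g$, given that its sum with an independent variable of law $\nu$ equals $z$. Among the pairs with $D_i(g,\nu)\le1/\log n$, choose one whose cost

$$C_i(g,\nu)=I(g)+\Delta(g)+M_{ii}\int u^2\,\nu(du)+\frac{\sqrt{M_{ii}}}{r(Z_i)}+\frac{|\rho(g,\nu,Z_i)|}{\sqrt{M_{ii}}} \tag{8}$$

is within 1 of the infimum, and set $\bar v_i=\rho(g,\nu,Z_i)$. If $M_{ii}=0$, or if no such pair has finite cost, set $\bar v_i=0$.

*Step 4: trimming.* Let $\hat K=\min\{\log n,\ 1+|\hat\kappa_4+3\hat\kappa_2^2|\}$. Let $\hat v$ minimize $\sum_i\min(|x_i-\bar v_i|,1)$ over $\{x:n^{-1}\sum_ix_i^4\le\hat K\}$. The estimator is

$$\hat\mu=H\{Y-E(\hat v\mid Y)\}, \tag{9}$$

where the expectation is over $(t,\xi)$.

All selections can be made universally measurable (Brown & Purves, 1973). Apart from the term $HY$, the estimator depends on the data only through $e$.

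### 2.2 Some related methods

Adaptive estimators in fixed dimension were constructed by Stone (1975) and Bickel (1982). Kernel likelihoods and the related entropy criteria were studied by Wolsztynski *et al.* (2005), Yuan & De Gooijer (2006) and Yao & Zhao (2013). Feng *et al.* (2024) learn the best convex loss from the data. These results concern fixed $p$. Baraud *et al.* (2017) and Compton & Schramm (2026) give finite-sample guarantees for unknown and possibly irregular densities, up to constant or logarithmic factors.

For $p$ proportional to $n$ and Gaussian designs, Bean *et al.* (2013) found the best convex M-estimator for known log-concave errors; see also Donoho & Montanari (2016). Barbier *et al.* (2019) obtained Bayes risks for designs with independent entries and a known noise law. Estimating $\epsilon$ from $M\epsilon$ is also a problem of compressed sensing with an unknown source, as in Zhu *et al.* (2015), who work with Gaussian matrices.

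The sums $A_3$ and $A_4$ appear in the estimates of skewness and kurtosis of Anscombe (1961) and McCullagh & Pregibon (1987). Closest to Step 2 is the method of Fan *et al.* (2026). They estimate a prior on the regression coefficients by recursive moment equations, in which power sums of the Gram matrix play the role of $A_k$. In the proportional regime they assume that these sums, suitably normalized, are of the order of the dimension. Equation (7) uses Appell polynomials (see Avram & Taqqu, 1987), and needs no such lower bound. Other ways of recovering an error law are given by Kotlarski (1967) for repeated measurements and by El Karoui & Purdom (2018) for high-dimensional residuals.

The sequential form of (5) is the prequential device of Dawid (1984). Obtaining a posterior mean from an estimated marginal law is the idea of Robbins (1956). Stabilizing a posterior by a small random perturbation is common in work on high-dimensional inference, including Barbier *et al.* (2019). To our knowledge, a necessary and sufficient condition on the design for (3) has not been published.

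## 3 Consistency

We use the following conditions.

(A1) $E\epsilon_1=0$ and $E\exp(c|\epsilon_1|)<\infty$ for some $c>0$.

(A2) $f$ is absolutely continuous and $I(f)=\int f'^2/f<\infty$.

(A3) The open set $\mathcal S=\{f>0\}$ is an interval, possibly unbounded.

(B) $\limsup p/n<1$.

Thus $\mathcal F$ is defined by (A1)–(A3). We write $\psi=f'/f$ and $f_s=f*\phi_s$, and note that $I(f_s)\le I(f)$. Scalar functions act on vectors coordinatewise. In this section and the Appendix, constants $C$ depend only on $f$.

**Remark 1:** The class $\mathcal F$ contains the centred Laplace, logistic and Gumbel densities, all centred finite normal mixtures, and the centred gamma and beta densities with shape parameters above 2.

### 3.1 Consistency of the kernel score

For fixed $s\ge0$, let $e^s=M(\epsilon+\sqrt s\,\xi)$, let $q_s$ be its density on $\mathcal R$, and put $S_s=E\{\psi(\epsilon)\mid e^s\}$.

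Decompose $e^s=R_i+Z_im_i$ as in (6). Neither $R_i$ nor $Z_i-\epsilon_i-\sqrt s\,\xi_i$ involves $(\epsilon_i,\xi_i)$. The conditional density of $Z_i$ given $R_i$ is therefore $r=\nu*f$, where $\nu$ is the conditional law of $Z_i-\epsilon_i$. By Bayes' formula,

$$(S_s)_i=(r'/r)(Z_i). \tag{10}$$

Since $r$ is proportional to $z\mapsto q_s(R_i+zm_i)$, it follows that $S_s=\nabla\log q_s(e^s)$ for $s>0$. Coordinates with $M_{ii}=0$ vanish on both sides. Put $\hat S=\nabla\log\hat q_t(\tilde e)$, so that $\hat S_i=\hat\psi_i(Z_i)$.

**Theorem 1.** *Under (A1) and (A2), uniformly over all designs,*

$$E\|\hat S-S_t\|^2=O(n^{14/15}\log^4n)\qquad\text{and}\qquad E\|\hat S-S_0\|^2=o(n).$$

**Proof:** Let $P$ and $Q$ be laws with finite second moments on a Euclidean space, and let $p_s$ and $\bar p_s$ be the densities of their convolutions with $N(0,s\,\mathrm{Id})$. The mismatched estimation identity of Verdú (2010), rewritten by Tweedie's formula, gives

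$$\int_0^\infty\!\!\int\|\nabla\log p_s-\nabla\log\bar p_s\|^2\,p_s\,dy\,ds\le2\,\mathrm{KL}(P\|Q).$$

Apply this on $\mathcal R$ to the images of $f^{\otimes n}$ and $\ell$ under $M$. Then $p_s=q_s$ and $\bar p_s=\hat q_s$. Since projection does not increase relative entropy,

$$E\|\hat S-S_t\|^2\le2\tau^{-1}\mathrm{KL}(f^{\otimes n}\|\ell).$$

Lemma 1 now gives the first assertion. The second follows from the first and Lemma 2. ∎

### 3.2 Consistency of the cumulants

**Theorem 2.** *Under (A1), $P\{\Delta(f)>x\}\le C/x^2$ for every $n$, every design and all $x\ge1$. In particular, $\sqrt{A_k}\,\{\hat\kappa_k-\kappa_k(f)\}=O_P(1)$ for each $k\ge2$.*

**Proof:** Let $Q_a(x)=[u^a]\{\exp(ux)/E\exp(u\epsilon_1)\}$. Then $Q_0=1$ and $EQ_a(\epsilon_1)=0$ for $a\ge1$. Cauchy's estimate on a small circle gives $EQ_a(\epsilon_1)^2\le C^a$ for $a\ge1$.

For a multi-index $\alpha$ put $Q_\alpha=\prod_jQ_{\alpha_j}(\epsilon_j)$. Two such products are orthogonal unless their multi-indices have the same support. At most $2^a$ multi-indices of degree $a$ share a given support. Hence, for any constants $B_\alpha$,

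$$E\Big(\sum_{|\alpha|=a}B_\alpha Q_\alpha\Big)^2\le C^a\sum_{|\alpha|=a}B_\alpha^2. \tag{11}$$

Put $d_l=\{\kappa_l(f)-\hat\kappa_l\}/l!$. The $l$th cumulant of $e_i$ is $\kappa_l(f)b_{il}$. Up to order $u^k$, the exponential in (7) therefore equals

$$\Big(\sum_\alpha u^{|\alpha|}m_i^\alpha Q_\alpha\Big)\exp\Big(\sum_{l=2}^kd_lb_{il}u^l\Big),\qquad m_i^\alpha=\prod_jM_{ij}^{\alpha_j}.$$

If $A_k>0$, equation (7) thus reads

$$\sum_{\mathbf l}\frac{d_{l_1}\cdots d_{l_J}}{J!}\,V_{\mathbf l}=0,\qquad V_{\mathbf l}=\sum_{|\alpha|=a}\Big(\sum_ib_{il_1}\cdots b_{il_J}m_i^\alpha\Big)Q_\alpha . \tag{12}$$

Here $\mathbf l=(l_1,\dots,l_J)$ runs over the at most $2^k$ sequences with $J\ge0$, all $l_j\ge2$, and $a:=k-\sum_jl_j\ge0$.

The coefficients in $V_{\mathbf l}$ are distinct entries of the contraction of $T_k$ with $T_{l_1}\otimes\cdots\otimes T_{l_J}$. By the Cauchy–Schwarz inequality, this contraction has squared norm at most $A_k\prod_jA_{l_j}$. So (11) gives

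$$EV_{\mathbf l}^2\le C^kA_k\prod_jA_{l_j}.$$

The term $\mathbf l=(k)$ in (12) is $d_kA_k$. Let $\Xi_k$ be the sum of $|V_{\mathbf l}|/(A_k\prod_jA_{l_j})^{1/2}$ over all other $\mathbf l$, with $0/0=0$. Then $E\Xi_k\le C^k$. Writing $\delta_l=\sqrt{A_l}\,|d_l|$, we obtain

$$\delta_k\le\Xi_k\max_{\mathbf l\ne(k)}\prod_j\delta_{l_j},$$

and this is trivially true when $A_k=0$.

Let $\Gamma=\max(1,\sup_{k\ge2}\Xi_k^{1/k})$. For $\mathbf l\ne(k)$ we have $\sum_jl_j^2\le(k-1)k$. Induction therefore gives $\delta_k\le\Gamma^{k^2}$ for all $k$, that is, $\Delta(f)\le\Gamma$. Finally, $P(\Gamma>x)\le\sum_{k\ge2}(C/x)^k$ for $x\ge1$, which proves the theorem. ∎

The next statement is deterministic.

**Proposition 1.** *Assume (A1), (A2), and that $A_k\to\infty$ for all $k\ge2$. For each $n$ in a subsequence, fix an outcome of the data and a density $g_n\in\mathcal G$, such that $\Delta(f)$, $\Delta(g_n)$ and $I(g_n)$ stay bounded. Then $(1+|x|)g_n(x)$ is uniformly bounded, and $g_n\to f$ locally uniformly and in $L_1$.*

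**Proof:** For each $k$ we have $|\kappa_k(g_n)-\kappa_k(f)|=O(A_k^{-1/2})$, so all moments converge. By (A1), $f$ is determined by its moments, and hence $g_n\to f$ weakly.

For $g\in\mathcal G$, the Cauchy–Schwarz inequality gives

$$g\le\int|g'|\le I(g)^{1/2},\qquad |x|g(x)\le\int|yg'(y)|\,dy\le\{\kappa_2(g)I(g)\}^{1/2}.$$

Also $\int g'^2\le I(g)^{3/2}$, so the $g_n$ are equicontinuous. The theorems of Arzelà–Ascoli and Scheffé complete the proof. ∎

## 4 Efficiency

**Theorem 3.** *For every sequence of designs satisfying (B), the following are equivalent.*

*(i) $A_k\to\infty$ for every odd $k\ge3$.*

*(ii) The estimator (9) satisfies $E_f\|\hat\mu-\hat\mu_f\|^2=o(n)$ for every $f\in\mathcal F$.*

*(iii) Some estimator is adaptive in the sense of (3).*

*(iv) Some density estimator based on $e$ converges to $f$ in $L_1$, in probability, for every $f\in\mathcal F$.*

### 4.1 Sufficiency

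**Proof that (i) implies (ii), (iii) and (iv):** For even $k$, Jensen's inequality gives $A_k\ge\sum_iM_{ii}^k\ge n(1-p/n)^k$. So $A_k\to\infty$ for all $k\ge2$.

For (iv), choose $g\in\mathcal G$ with $I(g)+\Delta(g)$ within 1 of its infimum. This quantity is at most $I(f)+\Delta(f)+1$, which is $O_P(1)$ by Theorem 2. Proposition 1 gives (iv).

For (ii), let $i$ be uniform on $\{1,\dots,n\}$ and independent of everything else. We first prove that

$$\bar v_i-v_i\xrightarrow{P}0. \tag{13}$$

If $M_{ii}=0$, then $\bar v_i=v_i=0$. The statements that follow refer to the event $M_{ii}>0$.

*Two reference pairs.* Put $\tilde\epsilon=\epsilon+\sqrt t\,\xi$. Let $\nu^0$ be the conditional law of $Z_i-\epsilon_i$ given $(R_i,t,\xi)$. Let $\nu^1$ be the conditional law of $Z_i-\tilde\epsilon_i$ given $(R_i,t)$. As in Section 3.1, $\nu^0*f$ and $\nu^1*f_t$ are the corresponding conditional densities of $Z_i$. Their scores at $Z_i$ are $(S_0)_i$ and $(S_t)_i$, and

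$$\rho(f,\nu^0,Z_i)=v_i,\qquad\rho(f_t,\nu^1,Z_i)=E(\tilde\epsilon_i\mid\tilde e,t).$$

The function $\hat\psi_i$ is determined by $(R_i,t)$. Theorem 1 therefore gives

$$ED_i(f_t,\nu^1)=O(n^{-1/15}\log^4n),\qquad ED_i(f,\nu^0)=o(1). \tag{14}$$

Both pairs have cost $O_P(1)$, as we now check term by term in (8).

- The Fisher informations are at most $I(f)$.
- Theorem 2 bounds $\Delta(f)$. The densities $f_t$ and $f$ differ only in their second cumulant, and $t\sqrt{A_2}\le\tau\sqrt n\le1$. Hence $\Delta(f_t)\le\Delta(f)+1$.
- The third term has bounded expectation, because $E(M_{ii}Z_i^2)\le\sigma^2+\tau$.
- If $r$ is a conditional density of $Z_i$, then $P\{r(Z_i)<\sqrt{M_{ii}}/x\}\le P(M_{ii}Z_i^2>x)+2/\sqrt x$ for all $x>0$. This controls the fourth term.
- The last term has bounded expectation by Lemma 3, applied to $f$ and to $f_t$.

*Comparison with the selected pair.* Fix $\eta>0$. By (14) and these bounds, there are a constant $K$ and a sequence $\eta_n\to0$ such that the following event has probability at least $1-\eta$ for large $n$. Either $M_{ii}=0$, or both reference pairs have cost at most $K$ and

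$$M_{ii}Z_i^2\le K,\qquad D_i(f_t,\nu^1)\le1/\log n,\qquad D_i(f,\nu^0)\le\eta_n .$$

In the latter case $(f_t,\nu^1)$ is eligible in Step 3. The selected pair $(g,\nu)$ thus has cost at most $K+1$, and $D_i(g,\nu)\le1/\log n$.

We claim that $|\bar v_i-v_i|\le\eta$ throughout this event when $n$ is large. If not, choose a violating outcome for each $n$ in a subsequence. The last term of (8) gives

$$\eta<|\bar v_i-v_i|\le(2K+1)\sqrt{M_{ii}},$$

so $M_{ii}$ is bounded away from zero. It follows that $Z_i$ is bounded, that $\nu$ and $\nu^0$ form tight sequences, and that $(\nu*g)(Z_i)$ and $(\nu^0*f)(Z_i)$ are bounded away from zero. Proposition 1 applies to the selected densities $g$ and to the constant sequence $f$. Lemma 4, applied to $(g,\nu)$ and $(f,\nu^0)$, now gives $\bar v_i-v_i\to0$. This contradiction proves (13).

*Convergence in mean square.* Since $A_2$ and $A_4$ are of order $n$, the errors of $\hat\kappa_2$ and $\hat\kappa_4$ are $O(n^{-1/4})$ on the event $\Delta(f)\le n^{1/64}$. Its complement has probability $O(n^{-1/32})$. Hence $\hat K\to1+E\epsilon_1^4$ in probability, and $E\hat K$ is bounded. On the other hand,

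$$n^{-1}\sum_jv_j^4\le E\Big(n^{-1}\sum_j\epsilon_j^4\,\Big|\,e\Big),$$

and the right side tends to $E\epsilon_1^4$ in $L_1$. So $v$ satisfies the constraint of Step 4 with probability tending to one. When it does,

$$\sum_j\min(|\hat v_j-v_j|,1)\le2\sum_j\min(|\bar v_j-v_j|,1).$$

By (13), $\hat v_i-v_i\to0$ in probability. The fourth moments of $\hat v_i$ and $v_i$ are bounded, so $E\|\hat v-v\|^2=o(n)$.

Since $Mv=e$, we have $\hat\mu-\hat\mu_f=H\{v-E(\hat v\mid Y)\}$, and Jensen's inequality gives (ii). This difference is a function of $e$, so it is orthogonal in $L_2$ to $\hat\mu_f-\mu=\epsilon-v$. The risk of $\hat\mu$ is therefore $R_n(f)+E\|\hat\mu-\hat\mu_f\|^2$ at every $\theta$. Thus (ii) implies (iii). ∎

**Remark 2:** Suppose that $f\in\mathcal F$ is known to be symmetric, and restrict $\mathcal G$ to symmetric densities. The odd cumulants then vanish, and Proposition 1 needs only the even sums $A_k$. The proof above then gives the conclusion of (ii), for all symmetric $f\in\mathcal F$, for *every* sequence of designs satisfying (B).

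### 4.2 Necessity

**Proof that (iii) and (iv) each imply (i):** Suppose that $A_k$ is bounded along a subsequence, for some odd $k\ge3$. We work along this subsequence and allow constants to depend on $k$.

*Densities differing in one cumulant.* For $a\in[0,1]$, let $\omega_a$ be the real function with Fourier transform $\exp\{-u^{k+1}+a(\mathrm iu)^k\}$. It has integral 1. Moving the contour of the inversion integral to $\operatorname{Im}u=\pm1$ gives $|\omega_a^{(j)}(y)|\le C\exp(-|y|)$ for $0\le j\le k$.

Let $\lambda$ be the Laplace density with scale $\beta>1$, and put $g_a=\lambda*\omega_a$. We have $|\lambda(x-y)/\lambda(x)-1|\le\exp(|y|/\beta)-1$. For a large enough fixed $\beta$, it follows that

$$\lambda/2\le g_a\le3\lambda/2,\qquad|g_a^{(j)}|\le Cg_a\quad(1\le j\le k). \tag{15}$$

The characteristic function of $g_a$ is

$$\chi_a(u)=(1+\beta^2u^2)^{-1}\exp\{-u^{k+1}+a(\mathrm iu)^k\}.$$

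Thus $g_a\in\mathcal F$ and $\kappa_k(g_a)=\kappa_k(g_0)+k!\,a$, while no other cumulant depends on $a$.

*Their residual laws are close.* Let $P_a$ be the law of $e$ under $g_a$. Its characteristic function is $\Phi_a(x)=\prod_j\chi_a(x_j)$ for $x\in\mathcal R$. For such $x$ we have $x_j=m_j'x$, and therefore

$$\partial_a\Phi_a(x)=\mathrm i^k\langle T_k,x^{\otimes k}\rangle\Phi_a(x).$$

Put $F_a=g_a^{\otimes n}$ and $G_a=(-1)^k\langle T_k,\nabla^kF_a\rangle$. Comparing Fourier transforms shows that $P_a-P_0$ is the image under $M$ of the signed measure with density $\int_0^aG_b\,db$.

Each entry of $\nabla^kF_a/F_a$ is a product of independent factors $(g_a^{(j)}/g_a)(\epsilon_l)$ with $j\ge1$. These factors have mean zero and are bounded, by (15). Entries with different index sets are thus orthogonal, and at most $k^k$ entries share an index set. Hence

$$\Big(\int|G_a|\Big)^2\le E_{g_a}(G_a/F_a)^2\le C\|T_k\|^2=CA_k .$$

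We may therefore fix $a>0$ such that

$$\mathrm{TV}(P_0,P_a)\le1/2\quad\text{along the subsequence.} \tag{16}$$

No test based on $e$ separates $g_0$ from $g_a$ consistently, so (iv) fails.

*An adaptive estimator would separate them.* Let $v^0$, $v^a$ and $v^*$ be the conditional means of $\epsilon$ given $e$ under $F_0$, $F_a$ and $(F_0+F_a)/2$. The estimator $Y-v^*$ is minimax for the mixed error law. So for any estimator, the average of its maximum risks under $g_0$ and $g_a$ is at least

$$\frac12\sum_{b\in\{0,a\}}\big\{R_n(g_b)+E_{g_b}\|v^*-v^b\|^2\big\}.$$

If (iii) held, we would have

$$E_{g_b}\|v^*-v^b\|^2=o(n),\qquad b\in\{0,a\}. \tag{17}$$

Consider $W=n^{-1}\sum_i\epsilon_ie_i^{k-1}$. In the expansion of $E\epsilon_ie_i^{k-1}$ in cumulants, the only term involving $\kappa_k$ is $\kappa_kM_{ii}^{k-1}$. Thus

$$E_{g_a}W-E_{g_0}W=\frac{k!\,a}n\sum_iM_{ii}^{k-1}\ge k!\,a\,(1-p/n)^{k-1}, \tag{18}$$

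which is bounded away from zero by (B).

The Laplace law satisfies a Poincaré inequality. By (15) and tensorization, so does $F_b$, with a constant free of $n$ (Ledoux, 2001). With coordinatewise products,

$$n\nabla W=e^{k-1}+(k-1)M(\epsilon\,e^{k-2}).$$

Each moment of $e_i$ is bounded uniformly, since $|b_{il}|\le1$ for $l\ge2$. Hence $\operatorname{Var}_{g_b}W=O(1/n)$.

The conditional expectation $n^{-1}\sum_iv_i^be_i^{k-1}$ has the same mean as $W$ and no larger variance. By (17) and the Cauchy–Schwarz inequality,

$$n^{-1}\sum_iv_i^*e_i^{k-1}=E_{g_b}W+o_P(1)\quad\text{under } g_b,\qquad b\in\{0,a\}.$$

The left side is a single function of $e$. By (18) it yields a consistent test, contradicting (16). This completes the proof of Theorem 3. ∎

## 5 Random and fixed designs

### 5.1 Random designs

Yuan & De Gooijer take the covariate vectors to be i.i.d. In that setting, condition (4) holds without any assumption on their distribution.

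**Theorem 4.** *Let the rows $x_1,\dots,x_n$ of $X_n$ be i.i.d. and independent of the errors. Their distribution is arbitrary and may depend on $n$, and their dimension is at most $\gamma n$ for a fixed $\gamma<1$. Then almost surely $\liminf A_k/n>0$ for every odd $k\ge3$. Consequently, for almost every realization of the designs, the estimator (9) is adaptive over $\mathcal F$.*

**Proof:** Fix an odd $k\ge3$. Replacing the row $x_l$ leaves the subspace $\{u\in\mathcal R:u_l=0\}$ unchanged. The old and new projections therefore satisfy $M-\tilde M=yy'-zz'$ with $\|y\|,\|z\|\le1$. Hence $A_k$ changes by at most

$$k\sum_{i,j}(|y_iy_j|+|z_iz_j|)(M_{ij}^2+\tilde M_{ij}^2)\le4k.$$

By the inequality of McDiarmid (1989) and the Borel–Cantelli lemma, it suffices to prove that $\liminf EA_k/n>0$.

Suppose instead that $EA_k/n\to0$ along a subsequence. The matrix $(M_{ij}^k)$ is positive semidefinite, and its absolute row sums are at most 1. So $\sum_ib_{ik}^2\le A_k$, and exchangeability gives $b_{1k}\to0$ in probability.

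Let $N=\{2,\dots,n\}$. Let $w\in\mathbb R^N$ be the shortest vector with $\sum_{j\in N}w_jx_j=x_1$, and put $L=\|w\|^2$, with $L=\infty$ if there is no such vector. Then $M_{11}=1/(1+L)$. If $L<\infty$, then $M_{1j}=-w_jM_{11}$, so that

$$b_{1k}=(1+L)^{-k}\Big(1-\sum_jw_j^k\Big). \tag{19}$$

Define $w^{(j)}$ and $L^{(j)}$ in the same way, with the $j$th coordinate constrained to be zero. Let $M^\circ$ be the projection onto $\mathcal K=\{u\in\mathbb R^N:\sum_ju_jx_j=0\}$. Since $w\perp\mathcal K$,

$$L^{(j)}-L=\|w^{(j)}-w\|^2=w_j^2/M^\circ_{jj}\qquad\text{if } L<\infty,\ M^\circ_{jj}>0. \tag{20}$$

Pass to a further subsequence along which $L$ converges in law on $[0,\infty]$. Let $l$ be the smallest point in the support of the limit. It is finite, since $E(1+L)^{-1}\ge1-\gamma$. We will show that $L$ falls a fixed amount below $l$ with non-vanishing probability, which is a contradiction.

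By (19), there is a constant $c\in(0,1)$ with $P(L\le l+1,\ \max_j|w_j|<2c)\to0$. Put $\eta=c^2/8$. Then the event

$$\{|L-l|<\eta/2,\ \max_j|w_j|\ge2c\} \tag{21}$$

has probability bounded away from zero. For distinct $i,j\in N$ define

$$E_{ij}=\{|L^{(j)}-l|<\eta,\ |w_i^{(j)}|\ge c\}.$$

Since $\operatorname{tr}M^\circ\ge(1-\gamma)n-1$, there is a constant $\alpha>0$ such that, for large $n$, at least $\alpha n$ indices $j$ have $M^\circ_{jj}\ge\alpha$. On the event (21), all but a bounded number of them also satisfy $w_j^2\le\alpha\eta/2$. For each such $j$, (20) shows that $E_{ij}$ occurs for some $i$. By exchangeability, $P(E_{23})\ge c_1/n$ for some $c_1>0$.

Given all rows except $x_2$ and $x_3$, the events $E_{23}$ and $E_{32}$ are independent and equally likely. Hence $P(E_{23}\cap E_{32})\ge c_1^2/n^2$. The number $\Pi$ of pairs $(i,j)$ for which $E_{ij}\cap E_{ji}$ occurs thus has expectation bounded away from zero.

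For such a pair, $u=w^{(j)}-w^{(i)}$ lies in $\mathcal K$, with $|u_i|,|u_j|\ge c$ and $\|u\|^2\le4(l+1)$. By the parallelogram law,

$$L\le\big\|\tfrac12(w^{(i)}+w^{(j)})\big\|^2\le l+\eta-c^2/2=l-3\eta .$$

Moreover $M^\circ_{ii}\ge u_i^2/\|u\|^2\ge c^2/\{4(l+1)\}$ and $L^{(i)}-L\ge2\eta$. So (20) bounds $w_i^2$ below by a positive constant, and likewise $w_j^2$. As $\|w\|^2\le l$, the number $\Pi$ is at most a constant $C$. Therefore

$$P(L\le l-3\eta)\ge P(\Pi\ge1)\ge E\Pi/C,$$

which is bounded away from zero. This contradicts the choice of $l$. The last assertion follows from Theorem 3. ∎

### 5.2 Fixed designs

**Theorem 5.** *Let the ranks $p_n$ satisfy (B). Every sequence of designs with these ranks admits an estimator that is adaptive over $\mathcal F$ if and only if $n-2p_n\to\infty$.*

**Proof:** We have $\sum_{j\ne i}M_{ij}^2=M_{ii}(1-M_{ii})\le1/4$. By convexity,

$$b_{ik}\ge M_{ii}^k-2^{-k}\ge k2^{-k}(2M_{ii}-1).$$

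Summing over $i$ gives $A_k\ge k2^{-k}(n-2p)$.

Conversely, form $\min(p,n-p)$ pairs of observations, each pair with its own unknown mean. Give the remaining observations mean zero if $p<n/2$, and separate unknown means if $p>n/2$. This design has rank $p$, and $A_k=\max(n-2p,0)$ for odd $k$. Theorem 3 gives both assertions. ∎

*Example 1.* In a one-way layout, each observation in a group of size $m$ contributes $\{(m-1)^k-(m-1)\}/m^k$ to $A_k$ for odd $k$. This is zero for $m\le2$, and lies between $\frac34(\frac23)^k$ and 1 for $m\ge3$. Under (B), adaptation is therefore possible exactly when the number of observations in groups of size three or more tends to infinity.

*Example 2.* In the paired design of Neyman & Scott (1948), the cost of not knowing $f$ can be an arbitrarily large factor. Apply the map $(\epsilon_1,\epsilon_2)\mapsto(-\epsilon_2,-\epsilon_1)$ to every pair. It preserves $e$, reverses $H\epsilon$, and exchanges $f$ with its mirror image. Least squares is thus the Pitman estimator for the equal mixture of the two error laws. Every estimator consequently has maximum risk at least $p\sigma^2$ under one of them.

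Now let $\epsilon_1=B-a+aG$, with $B\sim\mathrm{Bernoulli}(a)$ and $G\sim N(0,1)$ independent, so that $\sigma^2=a$. Predicting $\epsilon_1+\epsilon_2$ by $|\epsilon_1-\epsilon_2|-2a$ has root mean squared error at most $(2+2\sqrt2)a$. Hence $R_n(f)\le13a^2p$, and the same holds for the mirror image. The cost is at least a factor $1/(13a)$. By Example 1, it disappears if a number of triples tending to infinity, however slowly, is added to the design.

*Example 3.* None of the conditions in (4) is redundant. Fix an odd $k\ge3$, and use blocks of three observations whose residual space is spanned by $(1,1,-2^{1/k})$. For odd $j$, the sum $A_j$ is a positive multiple of $n(2-2^{j/k})^2$. So (4) fails at $k$ and holds at every other odd order.

## 6 Discussion

### 6.1 Conditions on the errors

The exponential moment ensures that the cumulants determine $f$ and that its characteristic function has only isolated zeros. We do not claim that (4) is the right criterion for heavy-tailed errors. Condition (A3) is used only in Lemma 4, because a score does not determine the relative masses of separated parts of a density. We do not know whether it can be removed. The convergence in (3) is uniform in $\theta$ and pointwise in $f$.

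### 6.2 Concluding remarks

Theorem 3 concerns the total squared error in a linear model. It does not assert efficiency for every single contrast, and it does not cover nonlinear mean functions. When $p=o(n)$, requirement (3) is already met by least squares, so the efficiency statement has content only in the proportional regime.

The estimator (9) involves a $p$-dimensional integral and searches over infinite-dimensional sets. It settles which designs permit adaptation over $\mathcal F$. Finding practical procedures with the same property remains open.

## References

Anscombe, F.J. (1961). Examination of residuals. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.* **1**, 1-36.

Avram, F. & Taqqu, M.S. (1987). Noncentral limit theorems and Appell polynomials. *Ann. Probab.* **15**, 767-775.

Baraud, Y., Birgé, L. & Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.* **207**, 425-517.

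Barbier, J., Krzakala, F., Macris, N., Miolane, L. & Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *Proc. Natl. Acad. Sci. USA* **116**, 5451-5460.

Bean, D., Bickel, P.J., El Karoui, N. & Yu, B. (2013). Optimal M-estimation in high-dimensional regression. *Proc. Natl. Acad. Sci. USA* **110**, 14563-14568.

Bickel, P.J. (1982). On adaptive estimation. *Ann. Statist.* **10**, 647-671.

Brown, L.D. & Purves, R. (1973). Measurable selections of extrema. *Ann. Statist.* **1**, 902-912.

Carlen, E.A. & Soffer, A. (1991). Entropy production by block variable summation and central limit theorems. *Comm. Math. Phys.* **140**, 339-371.

Compton, S. & Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Dawid, A.P. (1984). Statistical theory: the prequential approach. *J. Roy. Statist. Soc.*, Ser. A **147**, 278-292.

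Donoho, D. & Montanari, A. (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probab. Theory Related Fields* **166**, 935-969.

El Karoui, N. & Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. *J. Mach. Learn. Res.* **19**(5), 1-66.

Fan, Z., Shen, Y., Wang, H. & Wu, Y. (2026). Empirical Bayes linear regression in high dimensions: method of moments and sub-linear sample complexity. arXiv:2608.16771.

Feng, O.Y., Kao, Y.-C., Xu, M. & Samworth, R.J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

Kiefer, J. (1957). Invariance, minimax sequential estimation, and continuous time processes. *Ann. Math. Statist.* **28**, 573-601.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific J. Math.* **20**, 69-76.

Ledoux, M. (2001). *The concentration of measure phenomenon.* American Mathematical Society, Providence.

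McCullagh, P. & Pregibon, D. (1987). k-statistics and dispersion effects in regression. *Ann. Statist.* **15**, 202-219.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in combinatorics*, Cambridge University Press, 148-188.

Neyman, J. & Scott, E.L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16**, 1-32.

Pitman, E.J.G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika* **30**, 391-421.

Robbins, H. (1956). An empirical Bayes approach to statistics. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1**, 157-163.

Stein, C. (1956). Efficient nonparametric testing and estimation. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1**, 187-195.

Stone, C.J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3**, 267-284.

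Verdú, S. (2010). Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory* **56**, 3712-3720.

Wolsztynski, E., Thierry, E. & Pronzato, L. (2005). Minimum-entropy estimation in semi-parametric models. *Signal Processing* **85**, 937-949.

Yao, W. & Zhao, Z. (2013). Kernel density-based linear regression estimate. *Commun. Statist. Theor. Meth.* **42**, 4499-4512.

Yuan, A. & De Gooijer, J.G. (2006). Semiparametric regression with kernel error model. Tinbergen Institute Discussion Paper TI 2006-058/4.

Zhu, J., Baron, D. & Duarte, M.F. (2015). Recovery from linear measurements with complexity-matching universal signal estimation. *IEEE Trans. Signal Process.* **63**, 1512-1527.

## Appendix

**Lemma 1.** *Under (A1) and (A2), $\mathrm{KL}(f^{\otimes n}\|\ell)=O(n^{1/3}\log^4n)$.*

**Proof:** For $m\ge1$ let $\tilde f_m=m^{-1}\sum_{j\le m}\phi_{h^2}(\cdot-\epsilon_j)$ and $\hat f_m=(\phi_1+m\tilde f_m)/(m+1)$, and put $\hat f_0=\phi_1$. By the chain rule, the relative entropy equals $\sum_{m<n}E\,\mathrm{KL}(f\|\hat f_m)$. By (A1), we can choose $T=C\log n$ such that

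$$\int_{|x|>T}(1+x^2)(f+f_{h^2}+\phi_1)\,dx=O(1/n).$$

Write $d(g_1,g_2)=\|\sqrt{g_1}-\sqrt{g_2}\|_2$. We have $d^2(f,f(\cdot-y))\le y^2I(f)/4$, so convexity gives $d^2(f,f_{h^2})\le h^2I(f)/4$. Next, $E\tilde f_m=f_{h^2}$ and $\operatorname{Var}\tilde f_m(x)\le f_{h^2}(x)/(mh)$. Hence

$$Ed^2(\tilde f_m,f_{h^2})\le\int\min\{(mh)^{-1},2f_{h^2}\}\le\frac{2T}{mh}+O(1/n).$$

Also $d^2(\hat f_m,\tilde f_m)\le2/(m+1)$. Together these bounds give

$$\sum_{m<n}Ed^2(f,\hat f_m)\le C(nh^2+h^{-1}\log^2n)=O(n^{1/3}\log^2n).$$

For $a\ge0$ and $b>0$, the inequality $\log x\le x-1$ with $x=\sqrt{a/b}$ yields

$$a\log(a/b)-a+b\le\{3+\log_+(a/b)\}(\sqrt a-\sqrt b)^2 .$$

Since $f$ is bounded and $\hat f_m\ge\phi_1/n$, we have $\log_+(f/\hat f_m)\le C+\log n+x^2/2$. Integrating separately over $|x|\le T$ and $|x|>T$, we obtain

$$E\,\mathrm{KL}(f\|\hat f_m)\le C(\log^2n)\,Ed^2(f,\hat f_m)+O(n^{-1}\log n).$$

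Summing over $m$ proves the lemma. ∎

**Lemma 2.** *Under (A1) and (A2), $E\|S_0-S_s\|^2=o(n)$, uniformly over all designs and all $0<s\le\tau$.*

**Proof:** Since $\xi$ is independent of $\epsilon$, we have $S_s=E(S_0\mid e^s)$. Therefore

$$\delta:=E\|S_0-S_s\|^2=E\langle\psi(\epsilon),S_0-S_s\rangle\le nI(f).$$

Put $G=\log q_0(e)-\log q_s(e^s)$. The differential entropy of $q_0$ is finite. Indeed, $f$ is bounded, $H\epsilon$ and $M\epsilon$ have finite second moments, and entropy is subadditive. De Bruijn's identity (see Carlen & Soffer, 1991) expresses the increase in entropy as

$$EG=\frac12\int_0^sE\|S_u\|^2\,du\le n\tau I(f)/2 .$$

Conditioning on $\xi$ shows that $E\exp(-G)\le1$, so the negative part of $G$ has mean at most 1. Thus $E|G|=O(n^{2/5})$. With $B=n^{9/20}$ we get $P(|G|\ge B)=O(n^{-1/20})$.

Fix $\eta>0$. Choose a smooth function $K$ with compact support in $\mathcal S$ such that $\int_{\mathcal S}(K-f')^2/f\le\eta^2$. Let $G_B$ be $G$ truncated to $[-B,B]$.

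Fix $i$ with $M_{ii}>0$, and use the decomposition of Section 3.1 at $s=0$, with $U=Z_i-\epsilon_i$. Almost surely, $q_0(e)$ is $(\nu*f)(\epsilon_i+U)$ times a factor free of $\epsilon_i$, and $U$ lies in the support of $\nu$. So $G$ has a version that is locally absolutely continuous in $\epsilon_i\in\mathcal S$. By (10), its derivative is $(S_0-S_s)_i$. If $M_{ii}=0$, the same is true with derivative zero.

Integrating by parts in each $\epsilon_i$ gives

$$E\big[\langle(K/f)(\epsilon),S_0-S_s\rangle\,1_{\{|G|<B\}}\big]=-E\Big[G_B\sum_i(K'/f)(\epsilon_i)\Big].$$

The variables $(K'/f)(\epsilon_i)$ are independent, bounded and of mean zero. So the right side is at most $\|K'/f\|_\infty B\sqrt n$ in absolute value. Applying the Cauchy–Schwarz inequality to the two remaining parts of $\delta$, we find

$$\delta\le\eta\sqrt{n\delta}+\|K/f\|_\infty\sqrt{n\delta\,P(|G|\ge B)}+\|K'/f\|_\infty\,n^{19/20}.$$

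Hence $\delta/n\le\eta\sqrt{I(f)}+o(1)$ uniformly. As $\eta$ is arbitrary, the lemma follows. ∎

**Lemma 3.** *If $f$ has mean zero, variance $\sigma^2<\infty$ and finite Fisher information, then for every design and every $i$,*

$$E|v_i|\le\max\{\sigma,\ \sigma^2\sqrt{I(f)}\}\sqrt{2M_{ii}} .$$

**Proof:** If $M_{ii}\ge1/2$, use $E|v_i|\le\sigma$. Otherwise define $w$ by $w_i=0$ and $w_j=M_{ij}/(1-M_{ii})$ for $j\ne i$. Then $Mw=m_i$ and $\|w\|^2=M_{ii}/(1-M_{ii})\le2M_{ii}$.

Changing $\epsilon_i$ from 0 to $x$ thus has the same effect on $e$ as shifting the other errors by $xw$. This shift changes their joint density in $L_1$ by at most

$$|x|\,E\Big|\sum_jw_j\psi(\epsilon_j)\Big|\le|x|\,\|w\|\sqrt{I(f)}.$$

Put $B(x)=E(\operatorname{sign}v_i\mid\epsilon_i=x)$. Since $E\epsilon_i=0$,

$$E|v_i|=E[\epsilon_i\{B(\epsilon_i)-B(0)\}]\le\sigma^2\|w\|\sqrt{I(f)}.\qquad∎$$

**Lemma 4.** *Let $f\in\mathcal F$, let $z_n$ be a bounded real sequence, and let $\psi_n$ be measurable functions. For $a=0,1$, let $\nu_n^a$ be a tight sequence of probability measures. Let $g_n^a\in\mathcal G$ converge to $f$ locally uniformly, with $(1+|x|)g_n^a(x)$ uniformly bounded. Suppose that $r_n^a=\nu_n^a*g_n^a$ satisfies*

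$$\liminf_n r_n^a(z_n)>0,\qquad\int_{r_n^a>0}\{(\log r_n^a)'-\psi_n\}^2\,r_n^a\to0 .$$

*Then $\rho(g_n^0,\nu_n^0,z_n)-\rho(g_n^1,\nu_n^1,z_n)\to0$.*

**Proof:** It suffices to consider subsequences along which $z_n\to z$ and $\nu_n^a\to\nu^a$ weakly. Then $r_n^a\to r^a=\nu^a*f$ locally uniformly, $r^a(z)>0$, and $\rho(g_n^a,\nu_n^a,z_n)\to\rho(f,\nu^a,z)$.

Let $J$ be the connected component of $\{r^0>0\}\cap\{r^1>0\}$ containing $z$. On compact subintervals of $J$, the derivative of $\log(r_n^0/r_n^1)$ tends to zero in $L_2$. Hence $r^0=cr^1$ on $J$ for some constant $c>0$. At a finite endpoint of $J$ one of the two functions vanishes, and therefore both do.

If $u$ is in the support of $\nu^a$, then $r^a>0$ on $u+\mathcal S$. By (A3) this set is an interval, so it is either contained in $J$ or disjoint from $J$. Let $\nu_J^a$ be the restriction of $\nu^a$ to $\{u:u+\mathcal S\subset J\}$. Then $\nu_J^a*f=r^a1_J$, and consequently

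$$(\nu_J^0-c\,\nu_J^1)*f=0 .$$

By (A1), the characteristic function of $f$ is analytic in a strip, so its real zeros are isolated. Taking Fourier transforms gives $\nu_J^0=c\,\nu_J^1$. Only $\nu_J^a$ contributes to the numerator and denominator of $\rho(f,\nu^a,z)$, so the two limits are equal. ∎
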